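# Exact Landmark Correspondence from a Single Outline in Analytic Linear Shape Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark-based shape models assume that the $j$th landmark marks the same point on every subject, whereas a segmented image supplies only an outline. We show that one explicit rule, applied to each outline separately, gives exact correspondence in all analytic linear shape models at once. The outlines must be observed exactly, be regular, have no straight piece, and carry a homologous starting point. The rule is affine equivariant and uses no template, no other subject and no model parameter. The models include all Gaussian processes with analytic paths, analytic factor models whose scores have a density, and their piecewise analytic versions with fixed knots. The starting point cannot be dispensed with. For closed analytic hypersurfaces, we prove under a spanning condition on finitely many derivatives that all subjects have the same Bergman kernel. When the resulting metric is nondegenerate, three landmarks in general position determine the whole correspondence between two surfaces. For spherical harmonic models with an isotropic Gaussian residual whose spectrum decays at a finite exponential rate, a single surface determines its parametrization up to an orthogonal transformation of the sphere.

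### Keywords

Analytic continuation; Bergman kernel; Landmark correspondence; Offset-normal shape distribution; Shape clustering

## 1 Introduction

Most statistical models of shape are linear: a subject is a mean configuration plus a random combination of modes of variation (Cootes et al., 1995). Removing location, rotation and scale from a Gaussian model of this kind gives the offset-normal distribution (Dryden and Mardia, 1991). Huang, Styner and Zhu (2015) used mixtures of offset-normal shape factor analyzers (MOSFA) to cluster outlines of the corpus callosum. They pointed out that such an analysis is sensitive to the placement of the landmarks, and they asked for a version for continuous shapes. This leads to a basic question. If a population follows a linear model in some unknown parametrization, where should landmarks be placed on an outline so that they follow that model exactly?

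There are three difficulties. First, each outline has lost its parametrization, which is an infinite-dimensional nuisance parameter. Second, the mean, the modes and their number are unknown, and the number may be infinite. Third, each subject is observed in its own coordinate frame.

Existing methods are of two kinds. Some parametrize each object by itself, using arc length, area (Brechbühler et al., 1995) or conformal structure (Gu et al., 2004). Linear variation does not in general preserve these quantities. Others compare objects, by optimizing the compactness of the fitted model (Kotcheff and Taylor, 1998; Davies et al., 2002), by elastic matching (Srivastava et al., 2011), or by aligning starting points (Moindjié et al., 2025). We know of no proof that these methods recover the correspondence of a general linear model. The closest theory is that of Chakraborty and Panaretos (2021). For scalar functions of rank one, they show that normalized cumulative variation is the same function of time for all subjects, so that it can serve as a clock. They also give counterexamples to identifiability at rank two; see also Wagner and Kneip (2019). We borrow from them the idea of looking for a nonrandom clock.

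Our purpose is to show that, for piecewise analytic curves with no straight piece, a single clock works for every linear model of every rank. The clock is the uniformizing parameter of the complex curve obtained by continuing the outline. This parameter is classical (Weyl, 1955). The new fact is that it is almost everywhere constant along every line in the space of curves. This says more than that the model is identifiable, since the correspondence is read from one subject without learning anything about the population. We then prove a counterpart for surfaces, in which the Bergman kernel replaces the clock.

Section 2 states the results. Section 3 gives examples and shows why two of the assumptions are needed. Section 4 discusses what remains open. The theorems are proved in the supplement at the end.

## 2 Methodology

### 2.1 Outlines and linear shape laws

A *warp* is an increasing homeomorphism of $[0,1]$. A map is analytic on a closed interval if it is real analytic on a neighborhood of that interval. Fix $d\ge2$. Let $\mathcal C$ be the set of $C^1$ curves $X:[0,1]\to\mathbb R^d$ with $X'\ne0$ such that, on each closed piece of some finite partition, $X$ agrees with an analytic map and is not contained in a line. We give $\mathcal C$ the uniform topology.

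The *outline* of $X$ is its class modulo warps. For a closed curve, the outline retains the direction of travel and the single landmark $X(0)$. If $X$ and $X\circ\gamma$ are both in $\mathcal C$, comparing arc lengths shows that $\gamma$ is a piecewise analytic $C^1$ diffeomorphism.

**Definition 1 (Linear law)—**A law is *linear* if it is absolutely continuous with respect to the law of a finite or infinite series

$$\mu+\sum_j b_j\lambda_j. \tag{1}$$

Here the $b_j$ are independent real variables with densities, $\mu$ and the $\lambda_j$ are deterministic, and the series converges uniformly almost surely. The $\lambda_j$, and almost surely the sum, are analytic on each piece of a fixed finite partition.

Every finite-rank model with piecewise analytic mean and loadings and a joint score density is linear. So is every Gaussian process with analytic paths. Indeed, such a process has an expansion (1) in an orthonormal basis of its Cameron–Martin space (Bogachev, 1998, Chapter 3). Each $\lambda_j$ is analytic because the laws of $X$ and $X+\lambda_j$ are equivalent. Conditioning on an event of positive probability, such as the absence of self-intersections, preserves linearity.

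### 2.2 The canonical clock

Let $\mathbb D$ be the unit disc, and let $\Omega_\rho=\{z:|\operatorname{Im}z|<\rho\}$ for $0<\rho\le\infty$. For analytic $X\in\mathcal C$ and $L>\|X\|_\infty$, put

$$v_L(X,t)=\sup_\psi|\psi'(0)|.$$

The supremum is over holomorphic germs $\psi$ with $\psi(0)=t$ for which $X\circ\psi$ extends to a holomorphic map $\mathbb D\to\mathbb C^d$ bounded by $L$. Thus $v_L$ measures how fast a bounded power series can travel along the outline. It is the extremal quantity that defines the Kobayashi–Royden metric (Royden, 1971).

**Theorem 1 (Canonical Clock)—***There is a Borel map $X\mapsto\tau_X$ from $\mathcal C$ to the $C^1$ warps with the following properties.*

*(a) If $A$ is an invertible matrix and $Y=AX\circ\gamma+a\in\mathcal C$, then $\tau_Y=\tau_X\circ\gamma$. Hence $X^*=X\circ\tau_X^{-1}$ depends only on the outline.*

*(b) If $X$ is analytic, then*

$$\tau_X(t)=\lim_{L\to\infty}\frac{\int_0^t v_L(X,s)^{-1}\,ds}{\int_0^1v_L(X,s)^{-1}\,ds}. \tag{2}$$

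*In general, $\tau_X$ is the unique $C^1$ warp that is, on each analytic piece, an affine function of the clock of that piece.*

*(c) If $X$ is analytic, then $X^*$ extends holomorphically to a strip $\Omega_\rho$ determined by the outline. If $\rho<\infty$ and $X$ extends to $\Omega_r$, then $r\le\rho$ and $\|\tau_X-\mathrm{id}\|_\infty\le1-r/\rho$.*

When $\rho<\infty$, part (c) identifies $X^*$ as the parametrization with the widest strip of analyticity. For an arbitrary warp $\gamma$, we define $(AX\circ\gamma+a)^*$ through any parametrization of that outline in $\mathcal C$.

### 2.3 Exact correspondence for curves

**Theorem 2 (Universal Correspondence)—***Let $X$ have a linear law. There is a deterministic warp $\tau$ such that $\tau_X=\tau$ almost surely on the event $\{X\in\mathcal C\}$.*

*Consequently, let $Y=AX\circ\gamma+a$, where the invertible matrix $A$, the vector $a$ and the warp $\gamma$ may depend on $X$ in any way. Almost surely on $\{X\in\mathcal C\}$,*

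$$Y^*(s)=AX\{\tau^{-1}(s)\}+a\qquad\text{for all }s\in[0,1]. \tag{3}$$

The left side of (3) is a function of one outline. The right side is the position, in that subject's frame, of a model point that is the same for all subjects. No genericity is required of the mean or the loadings.

The idea of the proof is geometric. Stack the planar curves $f+bh$ at heights $b$. They form a ruled surface whose rulings join homologous points. Wherever a typical slice continues analytically, so does the surface, and so do its rulings. Homology therefore extends to an isomorphism between the uniformizing strips of two typical slices, and such an isomorphism is rigid.

### 2.4 Mixtures of shape factor analyzers

A continuous version of MOSFA is

$$X(t)=\mu_c(t)+\Lambda_c(t)\boldsymbol b+e(t),\qquad \boldsymbol b\sim N_q(0,I). \tag{4}$$

The cluster label $c$ takes finitely many values, with probabilities that may depend on covariates. The residual $e$ is a centered Gaussian process with analytic paths, and $c$, $\boldsymbol b$ and $e$ are independent.

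**Corollary 1 (Clustering from Outlines)—***Let $d=2$. Suppose that $X\in\mathcal C$ almost surely, that $\mu_1$ is analytic, and that the differences $\mu_c-\mu_1$ and the columns of the $\Lambda_c$ lie in the Cameron–Martin space of $e$. Let $Y$ be obtained from $X$ by an arbitrary warp, translation, rotation and scaling.*

*For any $s_1<\dots<s_k$ in $[0,1)$, there are fixed $t_1<\dots<t_k$, common to all clusters, such that $\{Y^*(s_j)\}_{j\le k}$ and $\{X(t_j)\}_{j\le k}$ almost surely have the same shape. If $\{e(t_j)\}_{j\le k}$ has nonsingular covariance, this shape follows exactly a mixture of offset-normal distributions with the original mixing proportions.*

Any clustering procedure based on shape thus returns the same output from these landmarks as from the true ones.

### 2.5 Exact correspondence for surfaces

Let $M$ be a compact, connected, oriented real analytic manifold of dimension $m\geq2$ without boundary. Let $X:M\to\mathbb R^{m+1}$ be an analytic immersion. Each $p\in M$ determines a germ $\hat X(p)$ of a smooth complex hypersurface in $\mathbb C^{m+1}$. The smooth germs reached from these by analytic continuation form a connected complex manifold $R_X$.

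The holomorphic $m$-forms on $R_X$ with $|\int\omega\wedge\bar\omega|<\infty$ form a Hilbert space (Kobayashi, 1959). Pull an orthonormal basis back by $\hat X$ and divide by a fixed analytic volume form on $M$. This gives functions $\omega_j$ and the Bergman kernel

$$K_X(p,p')=\sum_j\omega_j(p)\overline{\omega_j(p')}.$$

Where $K_X(p,p)>0$, define a quadratic form $g_X$ in local coordinates by

$$\frac{|K_X(p,p+w)|^2}{K_X(p,p)K_X(p+w,p+w)}=1-g_X(w,w)+o(|w|^2).$$

We call $K_X$ *nondegenerate* if $g_X$ is defined and positive definite everywhere. By construction, $g_{AX\circ\gamma+a}=\gamma^*g_X$ for invertible $A$ and analytic diffeomorphisms $\gamma$. So $g_X$ is an affine invariant metric on the unparametrized surface.

Linear laws on $M$ are defined as in Definition 1, with analyticity on all of $M$. The $k$-jet of a map at a point is its list of derivatives of order at most $k$.

**Theorem 3 (Correspondence for Hypersurfaces)—***Let $X$ have a linear law. Suppose that, at some point of $M$, the $(m+2)$-jets of the $\lambda_j$ span the space of all such jets. There is a deterministic kernel $K$ such that $K_X=K$ almost surely on the event that $X$ is an immersion.*

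*If $K$ is nondegenerate, the true correspondence between two immersed subjects is almost surely an isometry of their metrics. For almost every choice of $m+1$ landmarks in $M$, it is the only isometry that matches those landmarks.*

The next theorem verifies nondegeneracy for a spherical version of (4) and identifies the metric. Write

$$\mathcal T_\rho=\Big\{z\in\mathbb C^{m+1}:\sum_i z_i^2=1,\ |\operatorname{Im}z|<\sinh\rho\Big\}.$$

Let $\{H_{lk}\}_k$ be a basis of the real spherical harmonics of degree $l$, orthonormal for the uniform probability measure on $S^m$.

**Theorem 4 (Recovery of the Parameter Sphere)—***Let $X=F+\sum_{l,k}\sigma_l\xi_{lk}H_{lk}$, where the $\xi_{lk}$ are independent $N_{m+1}(0,I)$. Suppose that $\sigma_l>0$ and $\sigma_l^{1/l}\to\exp(-\rho)$ with $0<\rho<\infty$. Let $F:S^m\to\mathbb R^{m+1}$ be any random map, independent of the $\xi_{lk}$, that extends holomorphically to $\mathcal T_\rho$.*

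*Almost surely on the event that $X$ is an immersion, $g_X$ is a positive multiple of the round metric. Hence the unparametrized surface determines $X$ up to an orthogonal transformation of $S^m$.*

For example, $F$ may be any mixture of factor models built from finitely many spherical harmonics. The recovery uses no knowledge of $F$, the $\sigma_l$ or $\rho$.

## 3 Examples

Suppose that $X\in\mathcal C$ is a polynomial curve that is generically one-to-one on $\mathbb C$. Its Riemann surface is then the $t$-plane, so $\tau_X=\mathrm{id}$. For $X(t)=(t,t^2+bt^3)$, the rule returns the true parameter for every $b$, whereas normalized arc length varies with $b$.

Straight pieces must be excluded. The curves $(t+bt(1-t),0)$ with $|b|<1$ all have the same outline, so their landmarks cannot be recovered.

For a periodic analytic curve, $v_L$ is periodic. By (2), moving the starting point only shifts $X^*$ cyclically. This remaining ambiguity cannot be removed.

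**Proposition 1 (One Landmark Is Necessary)—***No rule selects, from a closed planar outline with no marked point, a point that is almost surely homologous under every analytic Gaussian model.*

*Proof.* Let $\xi=re^{i\alpha}$ be standard complex Gaussian. Then $\xi'=re^{3i\alpha}$ is also standard complex Gaussian. The Gaussian curves

$$X(\theta)=\xi'\big(e^{i\theta}+\tfrac14e^{2i\theta}\big),\qquad \tilde X(\theta)=\xi e^{i\theta}+\tfrac14\bar\xi e^{2i\theta}$$

are simple and regular, and $\tilde X(\theta+2\alpha)=X(\theta)$. A rule valid for both would give fixed $\theta_0,\theta_1$ with $X(\theta_0)=\tilde X(\theta_1)$ almost surely. Then $2\alpha=\theta_1-\theta_0$ modulo $2\pi$, which has probability zero. ∎

## 4 Conclusion

For regular, piecewise analytic outlines with no straight piece, one homologous landmark determines all the others under any linear model, through a rule that does not depend on the model. Under the conditions of Corollary 1, continuous shape clustering therefore reduces exactly to offset-normal clustering.

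Three questions remain. First, the results concern exactly observed shapes. Analytic continuation is ill-conditioned, and we give neither a stable algorithm nor a rate under measurement error. Second, we do not know whether an explicit universal rule exists for curves that are merely smooth. Finally, Theorem 3 gives no information when the Bergman kernel vanishes, as it does for a finite spherical harmonic expansion with no residual.

## Supplement: Proofs

### S1 Proof of Theorem 1

**Construction.** Let $X$ be analytic. The irreducible germs of complex curves in $\mathbb C^d$ form a Hausdorff one-dimensional complex manifold, with Puiseux parametrizations as charts. The map $\pi$ sending a germ to its base point is holomorphic. Every nonconstant holomorphic map from a domain into $\mathbb C^d$ lifts holomorphically to this manifold, by taking image germs.

Let $S$ be the component containing the lift of $X$. Its universal cover is a disc or a plane, since it carries a nonconstant holomorphic function. Lift $X$ further to a map $\tau$ from a neighborhood of $[0,1]$ into this cover.

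Complex conjugation acts on $S$ and fixes the lift of $X([0,1])$. It therefore lifts to an antiholomorphic involution of the cover that fixes $\tau([0,1])$. An antiholomorphic involution of the disc or plane with a fixed point is conformally conjugate to $z\mapsto\bar z$. So we may identify the cover with a strip $\Omega_X=\Omega_\rho$ in such a way that $\tau$ is real on $[0,1]$.

Since $X'\ne0$, we have $\tau'\ne0$. After a real affine change, $\tau(0)=0$ and $\tau(1)=1$. Set $\tau_X=\tau$. The covering map followed by $\pi$ extends $X^*$ to $\Omega_X$. We use two properties.

**(U)** Let $W\subset\mathbb C$ be a simply connected domain, and let $\psi$ be a holomorphic germ at $z_0\in W$ with $\psi(z_0)\in[0,1]$. If $X\circ\psi$ extends holomorphically to $W$, then $\tau_X\circ\psi$ extends to a holomorphic map $W\to\Omega_X$.

This follows by lifting the extension to $S$ and then to its cover.

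**(R)** A warp that extends to a biholomorphism $\Omega_\rho\to\Omega_{\rho'}$ is the identity.

Indeed, the extension fixes $0$ with positive derivative. It is linear, by uniqueness in the Riemann mapping theorem or because automorphisms of $\mathbb C$ are affine. It also fixes $1$.

**Parts (a) and (c) for analytic curves.** Let $Y=AX\circ\gamma+a$ be analytic. By (U), the warp $\tau_Y\circ\gamma^{-1}\circ\tau_X^{-1}$ and its inverse extend to maps between $\Omega_X$ and $\Omega_Y$. These are mutually inverse by the identity theorem, so (R) gives (a) and $\Omega_X=\Omega_Y$.

If $X$ extends to $\Omega_r$, then $\tau_X$ extends to a map $\Omega_r\to\Omega_\rho$. The Schwarz–Pick lemma gives $0<\tau_X'\le\rho/r$ on $[0,1]$. With the endpoint values, this proves (c).

**Formula (2).** Let $D_L$ be the component of $\{z\in\Omega_X:|X^*(z)|<L\}$ containing $[0,1]$. Let $\kappa_L$ be its hyperbolic density, normalized so that $\mathbb D$ has density $(1-|z|^2)^{-1}$. By (U) and the maximum principle, the germs $\tau\circ\psi$ competing in $v_L$ are exactly the holomorphic maps $\mathbb D\to D_L$ sending $0$ to $\tau(t)$. Hence

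$$v_L(X,t)^{-1}=\kappa_L(\tau(t))\,\tau'(t).$$

The domains $D_L$ increase to $\Omega_X$. If $\rho<\infty$, then $\kappa_L$ decreases to the density of the strip, which is constant on $\mathbb R$.

If $\rho=\infty$, apply Bieberbach's inequality to an inverse branch of a covering $\mathbb D\to D_L$ that sends $0$ to $z$. This gives

$$|\nabla\log\kappa_L(z)|\le4/\operatorname{dist}(z,\partial D_L),$$

so $\kappa_L/\kappa_L(0)\to1$ uniformly on $[0,1]$. In both cases (2) follows.

**Knots.** By (2), the clock of a subarc is an affine function of the restricted clock. For any $X\in\mathcal C$, the function $(\log\tau')'$ is therefore well defined and bounded away from the knots. Integrating it gives the unique $C^1$ warp described in (b). Uniqueness extends (a) to $\mathcal C$.

**Measurability.** The analytic curves in $\mathcal C$ form a countable union of compact sets, on each of which the curves are uniformly bounded on a fixed complex neighborhood of $[0,1]$. On such a set, $v_L$ is upper semicontinuous in $(X,t)$ for large $L$.

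To see this, let $(X_n,t_n)\to(X,t)$ and choose nearly extremal $\psi_n$. By Montel's theorem, a subsequence of the extensions of $X_n\circ\psi_n$ converges. Inverting a coordinate of $X$ with nonzero derivative at $t$ shows that the $\psi_n$ converge near $0$ to a competitor for $(X,t)$. Thus (2) is Borel.

For general $X$, the increment $\log\tau_X'(t)-\log\tau_X'(0)$ is the limit of the sums of increments over those dyadic subintervals of $[0,t]$, of a given length, on which $X$ is analytic. It too is Borel. ∎

### S2 Two general lemmas

The first lemma is a form of Hartogs' theory of separate analyticity; compare Siciak (1969). We use the following result (Ransford, 1995, Section 3.4). Let $\vartheta_n$ be subharmonic functions that are locally uniformly bounded above, and let $\vartheta=\limsup\vartheta_n$. Then $\vartheta$ equals its upper semicontinuous regularization outside a polar set. If $\vartheta\le C$ on an open set, then $\max(\vartheta_n,C)\to C$ locally uniformly there. Polar sets meet $\mathbb R$ in Lebesgue null sets.

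**Lemma 1 (Continuation of Slices)—***Let $\mathcal W$ be a connected component of the space of holomorphic germs $\varphi(x,b)$ over $\mathbb C^m\times\mathbb C$, $m\geq1$. For almost every $\beta\in\mathbb R$, restriction $\varphi\mapsto\varphi(\cdot,\beta)$ maps the germs of $\mathcal W$ based on $\{b=\beta\}$ homeomorphically onto a union of components of the space of germs over $\mathbb C^m$.*

*Proof.* Use the maximum norm on $\mathbb C^m$. A *chart* is a holomorphic function whose germs lie in $\mathcal W$, defined on a product $D\times B$ of a polydisc and a disc with rational centers and radii. By the Poincaré–Volterra theorem, only countably many germs of $\mathcal W$ lie over any point. So there are countably many charts.

Two distinct charts on the same $D\times B$ agree on $D\times\{b\}$ for only a discrete set of $b$. Hence restriction is injective for all but countably many $\beta$. It is a local homeomorphism, so it remains to show that its image is closed.

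Expand a chart as $\sum_\alpha a_\alpha(b)(x-c)^\alpha$ about the center of $D$, and put

$$\vartheta(b)=\limsup_{|\alpha|\to\infty}|\alpha|^{-1}\log|a_\alpha(b)|.$$

Cauchy's estimates give the required local upper bound. For every chart, discard the null set of $\beta$ at which $\vartheta$ differs from its regularization. For any remaining $\beta$, suppose that the slice extends to $|x-c|<3r$. Then $\vartheta(\beta)\le-\log(3r)$, so $\vartheta\le-\log(5r/2)$ near $\beta$. By the quoted result, the chart extends to $|x-c|<2r$ for $b$ near $\beta$.

Now let a germ $\chi$ at $x_*$ lie in the closure of the image, and represent it on $|x-x_*|<4r$. At some point $x_1$ with $|x_1-x_*|<r$, it is the slice of a germ in $\mathcal W$. Represent that germ by a chart with $D\subset\{|x-x_*|<r\}$. By the previous paragraph, the chart extends over $(x_*,\beta)$. So $\chi$ is in the image. ∎

A *$q$-fiber* in a product of real lines is a copy of $\mathbb R^q$ obtained by fixing all coordinates after the $q$th.

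**Lemma 2 (From Lines to Laws)—***Let $\nu$ be a finite or countable product of absolutely continuous probability measures on $\mathbb R$. Let $T$ be a universally measurable real function on a Borel set $\mathcal R$. Assume the following for all large $q$, or for the full dimension if the product is finite: in each $q$-fiber and each direction, $T$ is almost everywhere constant on $\ell\cap\mathcal R$ for almost every line $\ell$ in that direction. Then $T$ is $\nu$-almost everywhere constant on $\mathcal R$.*

*Proof.* In a fiber, let $E$ be the set of pairs of points of $\mathcal R$ at which $T$ differs. By Fubini's theorem, $(p+sv,p+s'v)\notin E$ for almost every $(p,v,s,s')$. Fix $s\ne s'$ for which this holds for almost every $(p,v)$. The change of variables is invertible, so $E$ is null. This settles the finite case.

In the infinite case, suppose that $\{T\le c\}$ and $\{T>c\}$ both have positive measure. By reverse martingale convergence and Kolmogorov's zero–one law, their conditional probabilities given $(b_j)_{j>q}$ converge almost surely to these positive measures. Both sets therefore have positive Lebesgue measure in some $q$-fiber with $q$ large. This contradicts the first paragraph. ∎

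### S3 Proofs of Theorem 2 and Corollary 1

**Lemma 3 (Continuation of the Mode of Variation)—***Let $f,h:[0,1]\to\mathbb R^d$ be analytic. The following holds for almost every $\beta$ for which $f+\beta h$ is not contained in a line. Let $W\subset\mathbb C$ be a simply connected domain, and let $\psi$ be a nonconstant holomorphic germ at $z_0\in W$ with $\psi(z_0)\in[0,1]$. If $(f+\beta h)\circ\psi$ extends holomorphically to $W$, then so does $h\circ\psi$.*

*Proof.* It suffices to treat $d=2$. Indeed, some pair of coordinates $(x_i,x_j)$ of $f+\beta h$ is not contained in a line. For each $l$, the same is true of at least one of $(x_i\pm x_l,x_j)$. Apply the planar result to these finitely many projections.

*Step 1: the exceptional set.* Write $f+bh=(x_b,y_b)$ on a connected complex neighborhood $U$ of $[0,1]$. Wherever $x_b'(t)\ne0$, the equation

$$y_b(t)=\varphi(x_b(t),b) \tag{5}$$

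defines a germ $\varphi$. The set of such $(t,b)\in U\times\mathbb C$ may be assumed nonempty, and it is then connected. So these germs lie in one component $\mathcal W$. Discard the null set of Lemma 1.

We also discard a countable set. A *ring* is a holomorphic function $\Phi(w,b)$ on $\{\epsilon<|w|<2\epsilon\}\times B$ whose germs have the form $\varphi(c+w^k,b)$ with $\varphi\in\mathcal W$. Here $k\ge1$ is an integer, and $c$, $\epsilon$ and the disc $B$ are rational. There are countably many rings. For each, put

$$P(x,y,b)=\prod_{w^k=x-c}\{y-\Phi(w,b)\}. \tag{6}$$

The coefficients of this polynomial in $y$ are holomorphic for $x$ in an annulus about $c$ and $b\in B$. Their Laurent coefficients of negative index are holomorphic in $b$, and their common zero set is either discrete or all of $B$. Discard it whenever it is discrete.

For each remaining $\beta\in B$, if $P(\cdot,\cdot,\beta)$ extends over the disc $D_0=\{|x-c|<(2\epsilon)^k\}$, then $P$ extends to $D_0\times\mathbb C\times B$. The discarded sets do not depend on $W$ or $\psi$.

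*Step 2: the equations of a ruling.* Let $\Gamma=(\xi,\eta)$ be the extension of $(f+\beta h)\circ\psi$. Its image lies in no complex line, so $Z=\{\xi'=0\}$ is discrete. The germs $\eta\circ\xi^{-1}$, indexed by the connected set $W\setminus Z$, lie in one component. Near $z_0$ they are slices of the germs (5). By Lemma 1, they are the slices of a continuous family $\varphi_z\in\mathcal W$, $z\in W\setminus Z$.

Call $(u,v)\in\mathbb C^2$ *admissible* at $z$ if

$$\varphi_z(\xi(z)+su,\beta+s)=\eta(z)+sv\quad\text{for all small }s.$$

With derivatives evaluated at $(\xi(z),\beta)$, this means

$$v=u\,\partial_x\varphi_z+\partial_b\varphi_z,\qquad Q_j(z,u):=(u\partial_x+\partial_b)^j\varphi_z=0\quad(j\ge2). \tag{7}$$

The $Q_j$ are polynomials in $u$ with coefficients holomorphic on $W\setminus Z$. The coefficient of $u^2$ in $Q_2$ is $\partial_x^2\varphi_z$, which does not vanish identically. By (5), $(u_0,v_0)=h\circ\psi$ is admissible on a punctured disc about $z_0$.

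*Step 3: admissible vectors are bounded on a punctured neighborhood of each $z_1\in W$.* Choose a coordinate $\zeta$ at $z_1$ and a rational $\epsilon$ such that $\xi=\xi(z_1)+\zeta^k$ for $|\zeta|<3\epsilon$. For rational $c$ close enough to $\xi(z_1)$, the substitution

$$\zeta=w\big[1+\{c-\xi(z_1)\}/w^k\big]^{1/k}$$

is holomorphic near $\epsilon\le|w|\le2\epsilon$ and gives $\xi=c+w^k$. By compactness, the germs $\varphi_z$ over this annulus form a ring with $\beta\in B$. Its polynomial (6) satisfies

$$P(x,y,\beta)=\prod_{\zeta^k=x-\xi(z_1)}\{y-\eta(\zeta)\}. \tag{8}$$

The right side extends over $D_0$. By Step 1, $P$ extends to $D_0\times\mathbb C\times B$.

The identity $P(x,\varphi_z(x,b),b)=0$ holds over the annulus. It propagates to the connected set $\{\zeta\ne0:\xi(z_1)+\zeta^k\in D_0\}$. So there is a $\delta>0$ such that, for $z\neq z_1$ near $z_1$ and $a$ admissible at $z$,

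$$P(\Gamma(z)+sa,\beta+s)=0\qquad\text{for }|s|<\delta/(1+|a|).$$

Indeed, the left side is holomorphic on this disc and vanishes for small $s$.

Suppose that admissible vectors $a_n$ at points tending to $z_1$ satisfy $|a_n|\to\infty$. We may assume that $a_n/|a_n|\to a_\infty$. Taking $s=w/|a_n|$ gives $P(\Gamma(z_1)+wa_\infty,\beta)=0$ for $|w|<\delta$. By (8), $\Gamma(W)$ contains uncountably many points of one line. The identity theorem puts all of $\Gamma(W)$ in that line, a contradiction.

*Step 4: one ruling.* Let $G$ be the monic greatest common divisor of the $Q_j$ over the field of meromorphic functions on $W\setminus Z$. It divides $Q_2$. It also lies in the ideal generated by the $Q_j$, so it has the root $u_0$ near $z_0$. Its degree is therefore one or two.

Suppose that $G$ is linear or has zero discriminant. Then $u_0$ extends meromorphically to $W\setminus Z$, and by (7) so does $v_0$. The extended pair is admissible away from its poles. By Step 3, the poles and then the points of $Z$ are removable singularities. This proves the lemma in this case.

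*Step 5: two rulings.* Otherwise, near some $z_2\notin Z$ close to $z_0$, the equations (7) have two distinct holomorphic solutions. The graph of $\varphi_{z_2}$ is then foliated by two transversal families of line segments.

Three nearby lines of the first family lie on a quadric $\mathcal Q$, since they impose nine linear conditions on ten coefficients. Each nearby line of the second family meets them in three distinct points, and so lies in $\mathcal Q$. Hence $\mathcal Q$ contains the graph of $\varphi_{z_2}$. By continuation, it contains every point $(\Gamma(z),\beta)$.

The graph is not planar, so $\mathcal Q$ is irreducible. A quadric cone has only one line through each smooth point, so the projective closure of $\mathcal Q$ is smooth. Each of its two rulings therefore assigns a line holomorphically to each of its points. Choose the ruling that gives the direction $(h\circ\psi,1)$ near $z_2$, and let $\ell(z)$ be its line through $(\Gamma(z),\beta)$.

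The section of $\mathcal Q$ by the plane $b=\beta$ contains $\Gamma(W)$, so it is an irreducible conic and contains no line. Thus $\ell(z)$ has direction $(a(z),1)$ for a holomorphic map $a:W\to\mathbb C^2$. This map extends $h\circ\psi$. ∎

**Proof of Theorem 2.** By Theorem 1(b), it suffices to treat one analytic piece. Let $X_1=f+\beta_1h$ and $X_2=f+\beta_2h$ belong to $\mathcal C$, with $\beta_1$ and $\beta_2$ outside the null set of Lemma 3.

Take $\psi=\tau_{X_1}^{-1}$ and $W=\Omega_{X_1}$. Since $X_1\circ\psi$ extends to $W$, so does $h\circ\psi$, and hence so does $X_2\circ\psi$. By (U), $\tau_{X_2}\circ\tau_{X_1}^{-1}$ extends to a map $\Omega_{X_1}\to\Omega_{X_2}$. By symmetry, its inverse extends as well. Property (R) gives $\tau_{X_1}=\tau_{X_2}$. The clock is therefore almost everywhere constant on every line of analytic curves.

Let $\mathcal R$ be the Borel set of coefficients for which (1) converges uniformly to an analytic member of $\mathcal C$. A fiber that meets $\mathcal R$ consists of analytic curves, because the $\lambda_j$ are analytic. Apply Lemma 2 to $T=\tau_X(t)$ for each rational $t$. The conclusion passes to absolutely continuous laws, and (3) follows from Theorem 1(a). ∎

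**Proof of Corollary 1.** Given $(c,\boldsymbol b)$, the Cameron–Martin theorem shows that the law of $X$ is equivalent to that of $\mu_1+e$. So $X$ has a linear law. Apply (3) with $t_j=\tau^{-1}(s_j)$, and note that $\{X(t_j)\}_{j\le k}$ is Gaussian given $c$. ∎

### S4 Proof of Theorem 3

Write points of $\mathbb C^{m+1}$ as $(x,y)$ with $x\in\mathbb C^m$. Let $R_X^\circ\subset R_X$ consist of the germs that are graphs $y=\varphi(x)$. It contains the germ at a real maximum of $y$, so it is the complement of a proper analytic subset. It is a full component of the space of function germs over $\mathbb C^m$.

Call a set *thin* if it is obtained by removing proper analytic subsets finitely many times in succession. A thin set has measure zero and connected complement. By the $L^2$ form of Riemann's extension theorem, square-integrable holomorphic $m$-forms extend across it. We use the following consequence.

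**(B)** Let $R,R'$ be connected complex $m$-manifolds. Suppose that local biholomorphisms $\Psi$ from $R$ to $R'$ and $\Psi'$ from $R'$ to $R$ are defined off thin sets and are mutually inverse near one point. Then pullback by $\Psi$ is an isometry between the Hilbert spaces of forms.

Indeed, the identity theorem shows that the maps are mutually inverse off larger thin sets. The change of variables formula and the extension theorem then apply.

*Step 1: the ruling is unique.* For the family $X+bh$, define $\varphi$ by (5). At $p\in M$, put $Q_j(u)=(u\cdot\partial_x+\partial_b)^j\varphi$, evaluated at $(x(p),0)$. This polynomial depends only on the $j$-jets of $X$ and $h$. It vanishes for $j\ge2$ at $u_0$, the $x$-part of $h(p)$.

We claim that, for fixed $h$ and $p$ and almost every $(m+2)$-jet of $X$, the point $u_0$ is the only common zero of $Q_2,\dots,Q_{m+2}$ in $\mathbb C^m$.

Fix the $x$-part of the jet, with invertible differential, and use $t=x-x(p)$ as a coordinate on $M$. The solution of $x=x_b(t)$ is $t=x-x(p)-bu_0$ up to terms of higher order. So adding a real homogeneous polynomial $\chi(t)$ of degree $j$ to the $y$-part of $X$ leaves $Q_i$ unchanged for $i<j$, and adds $j!\,\chi(u-u_0)$ to $Q_j$.

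Choose one point in each irreducible component of $\{u\ne u_0:Q_2=\dots=Q_{j-1}=0\}$. For almost every $\chi$, $Q_j$ vanishes at none of these points. Each equation thus lowers the dimension, and $m+1$ equations leave the empty set. The exceptional jets form a semialgebraic set, and Fubini's theorem proves the claim.

The jets of finitely many $\lambda_j$ span at all points of some open set $O\subset M$. Fix a $q$-fiber of analytic maps, with $q$ large, and a direction $h$ in it. By Fubini's theorem again, for almost every $X$ in the fiber, uniqueness holds at almost every $p\in O$.

*Step 2: $h$ is meromorphic on $R_X^\circ$.* Along a line in direction $h$, the germs (5) lie in one component, as in Step 1 of Lemma 3. On almost every such line, almost every immersion $X$ satisfies the conclusions of both Step 1 and Lemma 1. Call such an $X$ *good*. By Lemma 1, the first derivatives of $\varphi$ and the vector $\mathbf c$ of coefficients of $Q_2,\dots,Q_{m+2}$ are holomorphic on all of $R_X^\circ$.

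The coefficient vectors for which this polynomial system has exactly one solution form a constructible set. In characteristic zero, a function with constructible graph is rational on each piece of a finite constructible partition (Marker, 2002, Section 3.2). Hence, on a subset of $O$ of positive measure,

$$u_0=P_1(\mathbf c\circ\hat X)/P_0(\mathbf c\circ\hat X),$$

for fixed polynomial maps $P_0,P_1$ and with nonzero denominator. The identity theorem extends this equality to a connected complex neighborhood of $M$, off a thin set. So $u_0$ extends meromorphically to $R_X^\circ$. The $y$-part of $h$ equals $u_0\cdot\partial_x\varphi+\partial_b\varphi$, so it extends too.

*Step 3: the kernel is constant on the line.* Let $X$ and $X_1=X+sh$ be good. By Step 2, $X_1$ extends meromorphically to $R_X^\circ$. The Jacobian of its $x$-part is not identically zero. Off a thin set, taking image germs therefore gives a local biholomorphism $\Psi$ into $R_{X_1}^\circ$ with $\Psi\circ\hat X=\hat X_1$. Exchanging $X$ and $X_1$ gives $\Psi'$. By (B), $K_X=K_{X_1}$.

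*Step 4: measurability.* Consider the pairs $(X,\omega)$ in which $\omega$ is an analytic function on $M$ that comes from a form of norm at most one on $R_X^\circ$. Express $\omega$ locally as a multiple of $dx_1\wedge\dots\wedge dx_m$. Membership then amounts to three families of conditions:

1. The form continues along every finite chain of rational polydiscs along which the graph germ of $X$ continues.
2. Chains that end in the same graph germ give the same form.
3. For any finitely many chains whose final polydiscs are disjoint in $R_X^\circ$, the squared norms over those polydiscs sum to at most one.

The third condition bounds the full norm, by Vitali's covering theorem. These are countably many Borel conditions on Taylor coefficients. Consequently, $\sup_\omega|\sum_l c_l\omega(p_l)|$ has Souslin superlevel sets and is universally measurable in $X$. By polarization, so is $K_X(p,p')$.

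Apply Lemma 2 to the real and imaginary parts of $K_X$ at a countable dense set of pairs. By continuity, $K_X$ is almost surely a fixed kernel $K$.

*Step 5: landmarks.* If $K$ is nondegenerate, all subjects carry the same metric on $M$, so the true correspondence is an isometry. For almost every $(p_0,\dots,p_m)$, the points $p_1,\dots,p_m$ lie outside the cut locus of $p_0$, and the minimizing geodesics to them have linearly independent initial directions. An isometry that fixes these points fixes those geodesics. Its differential at $p_0$ is then the identity, so it is the identity. ∎

### S5 Proof of Theorem 4

Condition on $F$. A point of the complex sphere $\{\sum z_i^2=1\}$ has the form $z=p\cosh r+ip'\sinh r$, with $p,p'$ real and orthonormal and $r\ge0$. The addition formula and Laplace's integral for Gegenbauer polynomials give

$$\sum_k|H_{lk}(z)|^2\le N_l\exp(2rl),$$

where the dimension $N_l$ grows polynomially in $l$. So the series for $X$ almost surely converges locally uniformly on $\mathcal T_\rho$. The law of $X$ is linear, and the spanning condition holds because every $\sigma_l$ is positive.

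*Step 1: $X$ does not continue past $\partial\mathcal T_\rho$.* Take sets $V_0\subset V$ from a countable base of connected open subsets of the complex sphere, with $V_0\subset\mathcal T_\rho$ and $V\not\subset\overline{\mathcal T_\rho}$. For an integer $C$, let $E$ be the event that $X|_{V_0}$ extends holomorphically to $V$ with bound $C$. It is measurable by Montel's theorem.

Suppose that $E$ has positive probability. By the Cameron–Martin formula, $E$ meets its translate by any $h$ of sufficiently small Cameron–Martin norm. Every polynomial $h$ of that norm is therefore bounded by $2C$ on $V$.

Choose $z=p\cosh r+ip'\sinh r\in V$ with $r>\rho$. The harmonic polynomial $w\mapsto\{w\cdot(p-ip')\}^l$ is bounded by one on $S^m$ and equals $\exp(rl)$ at $z$. Its real and imaginary parts, multiplied by $\sigma_l$ and a unit vector, have Cameron–Martin norm at most one. Hence $\sigma_l\exp(rl)$ is bounded, a contradiction. All of these countably many events are therefore null.

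*Step 2: identification of $R_X$.* The inclusion $\iota:S^m\to\mathbb R^{m+1}$ is a combination of the loadings of degree one. Suppose that $X$ is good for the direction $\iota$ and lies in none of the events $E$. By Step 2 of S4, $\iota$ extends meromorphically to $R_X^\circ$. Off a thin set, it is a local biholomorphism into the complex sphere.

Its image lies in $\mathcal T_\rho$. To see this, follow a path from a real point, avoiding the thin set. As long as $\iota$ remains in $\mathcal T_\rho$, the base point map $\pi$ of $R_X^\circ$ equals $X\circ\iota$. At a first exit, $\pi\circ\iota^{-1}$ would continue $X$ across the boundary, contrary to Step 1.

Conversely, $\hat X$ extends to a local biholomorphism from $\mathcal T_\rho$, less a thin set, into $R_X^\circ$. The two maps are mutually inverse near a real point. By (B), $K_X$ is the restriction to $S^m$ of the Bergman kernel of $\mathcal T_\rho$. This equality is a measurable event by Step 4 of S4. By Fubini's theorem, it holds almost surely on the event that $X$ is an immersion.

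*Step 3: the metric.* The complex sphere carries a nowhere vanishing holomorphic $m$-form $\omega_0$. Since $\mathcal T_\rho$ is relatively compact, $\omega_0$ and the forms $z_i\omega_0$ are square integrable on it. Their ratios embed the sphere, so the kernel is nondegenerate. The tube is invariant under $O(m+1)$, and hence so is the metric on $S^m$. It is therefore a positive multiple of the round metric, whose isometries are the orthogonal transformations. ∎
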